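\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.5cm,vmargin=2cm]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\Ld}{L_{\mathrm{defl}}}
\newcommand{\Lw}{L_{\mathrm{white}}}
\newcommand{\Lc}{L_{\mathrm{CR}}}

\title{\bf On the efficiency of deflation-based ICA\\ with general projection indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limiting accuracy of deflation-based fastICA depends on the extraction order and in general falls short of the Cram\'er--Rao bound. We ask whether this can be repaired by replacing the fastICA criterion with some other function of the projected sample. For sources with finite variances, finite Fisher information and densities that are positive exactly on an interval, we prove a convolution theorem for root-$n$ consistent deflation-based estimates with a fixed limiting order. The projection index may have any form, provided that it is locally asymptotically equicontinuous and has a well-separated maximum. The minimum distance index is then, in the limit, stochastically at least as large as for fastICA with the optimal nonlinearities. Some condition of this kind is necessary. Using Venetian blind sets, we show that every affine equivariant estimate with white outputs is asymptotically reproduced by deflation with a single smooth index, for all bounded densities with finite second moments. For smooth symmetric sources with eighth moments and distinct squared kurtoses, a perturbation of the squared kurtosis of any order larger than $1/n$ suffices to beat the bound.
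\end{abstract}

\section{Introduction}

We observe a random sample $X=(x_1,\dots,x_n)^T$ from the independent component (IC) model
\begin{equation}\label{model}
x=\Omega z .
\end{equation}
Here $\Omega$ is a nonsingular $p\times p$ matrix, $p\ge2$ is fixed, and the sources $z_1,\dots,z_p$ are independent with mean zero and variance one. An estimate $\hat\Gamma=(\hat\gamma_1,\dots,\hat\gamma_p)^T$ of an unmixing matrix is assessed by the minimum distance index
\[
\hat D=\frac1{\sqrt{p-1}}\inf_{C\in\mathcal C}\|C\hat\Gamma\Omega-I_p\|,
\]
where the norm is the Frobenius norm and $\mathcal C$ consists of the products of a permutation matrix and a nonsingular diagonal matrix. With $\hat S$ denoting the sample covariance matrix, the deflation-based approach to independent component analysis (ICA) has two ingredients.
\begin{enumerate}
\item A projection index $Q$, which assigns a number to a univariate sample \citep{Huber}.
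\item A sequential search, in which $\hat\gamma_k$ maximizes $Q(X\gamma)$ subject to $\gamma^T\hat S\gamma=1$ and $\gamma^T\hat S\hat\gamma_j=0$ for $j<k$.
\end{enumerate}
In fastICA \citep{HO} the index is the absolute value of a sample average of a function $G$.

\citet{INOO} proved the asymptotic normality of deflation-based fastICA, whose limiting covariance matrix had been found by \citet{Ollila}. They showed that $n(p-1)\hat D^2$ converges to a weighted sum of chi squared variables. In their example the limiting mean changes considerably with the extraction order and stays above the Cram\'er--Rao value. The best choice of $G$ is the log-density of the source \citep{Hyv}, and the order and the nonlinearities were optimized by \citet{Reloaded} and \citet{Adaptive}. Let the sources be numbered in the order of extraction, and let $\I_k$ be the Fisher information for location of $z_k$. The best limiting mean for fastICA and the Cram\'er--Rao value \citep{TKO,OKK} are
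\begin{equation}\label{bounds}
\Ld=\sum_{k<l}\frac{\I_k+1}{\I_k-1}
\qquad\mbox{and}\qquad
\Lc=\sum_{k<l}\frac{\I_k+\I_l}{\I_k\I_l-1}.
\end{equation}

Many indices are not sample averages. Examples are combinations of squared cumulants \citep{VNO}, entropy estimates, and the Wasserstein distance to the normal distribution \citep{LAH,JBB}. The optimality results above do not say whether such indices can go below $\Ld$. Information bounds do not settle the matter either. The one-unit variance $1/(\I_k-1)$ is a Cram\'er--Rao bound when the other sources are normal, but for non-normal sources the bound for extracting one component is as small as in the full problem \citep{KKTZ}. The full problem has efficient estimates \citep{CB}.

In this paper we give two answers. First, under mild conditions on the densities, $\Ld$ is a lower bound for all indices that satisfy the usual assumptions of the argmax theorem on the $n^{-1/2}$ scale. No differentiability, influence function or asymptotic normality is assumed, and the bound holds for the whole limiting distribution of $n(p-1)\hat D^2$. The conclusion has the form of the convolution theorem of \citet{Hajek}, with a normal component larger than the one that the model imposes.

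Second, without those assumptions deflation is no restriction beyond equivariance and whitening. For data with a bounded density and finite second moments, any affine equivariant estimate with white outputs is asymptotically the deflation-based estimate of one smooth index. The geometric tool is the Venetian blind construction behind the prescribed projection theorems of \citet{Davies} and \citet{Falconer}. We add a coding argument that passes information from one extraction step to the next.

Section \ref{sec:def} defines the estimates and discusses the assumptions. Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:univ} the construction and a numerical comparison. The proofs are collected in the Appendix.

\section{Deflation-based estimates}\label{sec:def}

\subsection{Formal definition}

For a nonconstant $y\in\R^n$, let $y^{st}$ be $y$ standardized to sample mean zero and sample variance one. All sample moments have divisor $n$.

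\begin{definition}\label{def:defl}
A projection index is a Borel function $Q(y)$ that depends only on $y^{st}$ and is invariant under permutations of the coordinates. A deflation-based estimate with indices $Q_{n1},\dots,Q_{n,p-1}$ is a matrix $\hat\Gamma$ with $\hat\Gamma\hat S\hat\Gamma^T=I_p$ such that, for $k<p$, the row $\hat\gamma_k$ maximizes $Q_{nk}(X\gamma)$ over all $\gamma\neq0$ with $\gamma^T\hat S\hat\gamma_j=0$, $j<k$.
\end{definition}

We call an estimate \emph{white} if $\hat\Gamma\hat S\hat\Gamma^T=I_p$. The indices may depend on $n$, on the step and on the true source densities.

\subsection{Local assumptions}

Passing to the gain matrix $\hat\Gamma\Omega$, we may take $\Omega=I_p$. The data matrix is then written $Z=(z_{ik})$, with rows $Z_i$. Define
\[
\hat T_k=\sqrt n\,(\hat\gamma_k/\hat\gamma_{kk}-e_k)
\qquad\mbox{and}\qquad
M_k(t)=Q_{nk}\big(Z(e_k+t/\sqrt n)\big)-Q_{nk}(Ze_k),
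\]
where $t\in\R^p$ and $t_k=0$. The elements of $\hat T_k$ are denoted by $\hat T_{kl}$. At step $k$ the feasible set is
\[
\mathcal T_k=\{t:\ t_k=0,\ (e_k+t/\sqrt n)^T\hat S\hat\gamma_j=0\mbox{ for } j<k\}.
\]

\begin{definition}\label{def:stable}
A sequence of white estimates is a stable deflation-based estimate if $\hat\Gamma\to_PI_p$, all $\hat T_k$ are $O_P(1)$, and there are projection indices $Q_{nk}$ such that, for all $k<p$, all $c,\varepsilon>0$ and all sequences $\delta_n\downarrow0$,
\begin{itemize}
\item[(A1)] $\sup\{|M_k(s)-M_k(t)|:\ \|s\|,\|t\|\le c,\ \|s-t\|\le\delta_n\}\to_P0$, and
\item[(A2)] with probability tending to one, $M_k(t)<M_k(\hat T_k)-\delta_n$ for all $t\in\mathcal T_k$ with $\|t\|\le c$ and $\|t-\hat T_k\|\ge\varepsilon$.
\end{itemize}
\end{definition}

\begin{remark}
Conditions (A1) and (A2) are asymptotic equicontinuity and a well-separated maximum, as in \citet[Section 3.2]{VW}. The index may first be transformed by any increasing function depending on $n$, since this does not move its maximizers. Only a local maximum is required, so the order may be fixed by the initial values of an algorithm. The limit of $M_k$ need not be quadratic, concave or Gaussian.
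\end{remark}

For log-concave sources, (A1) follows from a deterministic property of the index.

\begin{theorem}\label{th:lip}
Let the sources have log-concave densities with finite Fisher information. Suppose that $Q_{nk}(y)=n\,q_n(y^{st})$ and that, with a constant $L$ independent of $n$,
\[
|q_n(y)-q_n(y')|\le Ln^{-1/2}\|y-y'\|\quad\mbox{for all standardized } y,y'\in\R^n .
\]
Then (A1) holds.
\end{theorem}

This covers the squared 2-Wasserstein distance to the standard normal distribution, L-statistics with a bounded weight function, and suprema of sample averages over any family of 1-Lipschitz functions vanishing at zero. In the last case the nonlinearity is chosen anew for every projection. Root-$n$ consistency and (A2) remain separate assumptions.

\section{A lower bound}\label{sec:lower}

\subsection{The convolution theorem}

We assume the following.
\begin{itemize}
\item[(S)] Each $z_k$ has a density $f_k$ such that $\sqrt{f_k}$ is locally absolutely continuous with a square integrable derivative, and $\{f_k>0\}$ is an interval. None of $z_1,\dots,z_{p-1}$ is normal.
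\end{itemize}
Put $\psi_k=-f_k'/f_k$, with $\psi_k=0$ where $f_k=0$. Then $E\psi_k(z_k)=0$, $E[\psi_k(z_k)z_k]=1$ and $\I_k=E\psi_k(z_k)^2<\infty$, and $\I_k>1$ for $k<p$. For $k\ne l$ write
\[
\hat\Delta_{kl}=\frac1{\sqrt n}\sum_{i=1}^n\big(\psi_k(z_{ik})-z_{ik}\big)z_{il}
\qquad\mbox{and}\qquad
\hat B_{kl}=\frac1{\sqrt n}\sum_{i=1}^nz_{ik}z_{il}.
\]
The variables $\hat\Delta_{kl}$, $k\ne l$, and $\hat B_{kl}$, $k<l$, converge jointly to independent variables $\Delta_{kl}\sim N(0,\I_k-1)$ and $B_{kl}\sim N(0,1)$. For $k<p$ put $\alpha_k=1/(\I_k-1)$.

\begin{theorem}\label{th:conv}
Assume (S), and let $\hat\Gamma$ be a stable deflation-based estimate.
\begin{enumerate}
\item Let $(T,\Delta,B)$ be a limit in distribution of $(\hat T,\hat\Delta,\hat B)$ along a subsequence. Then, for $k<l$,
\[
T_{kl}=-\alpha_k\Delta_{kl}+R_{kl}\qquad\mbox{and}\qquad T_{lk}=-T_{kl}-B_{kl},
\]
where $R_{kl}$ is independent of $(\Delta_{kl},B_{kl})$.
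\item Let $\chi=\sum_{k<l}\{(\alpha_k\Delta_{kl})^2+(\alpha_k\Delta_{kl}-B_{kl})^2\}$. For every $c\ge0$,
\[
\limsup_{n\to\infty}P\big(n(p-1)\hat D^2\le c\big)\le P(\chi\le c).
\]
\item The limit of $n(p-1)\hat D^2$ along the subsequence in part 1 has mean $\Ld+2\sum_{k<l}ER_{kl}^2$.
\end{enumerate}
\end{theorem}

The variable $\chi$ is a weighted sum of independent $\chi_1^2$ variables. Its weights are $\alpha_k+\frac12\pm(\alpha_k^2+\frac14)^{1/2}$, each repeated $p-k$ times.

\begin{remark}
The reason for the bound can be seen with $p=2$. Replace $z_2$ by $z_2+z_1v(z_2)/\sqrt n$. This changes the law of the sample by a detectable amount. The projections $z_1+tz_2/\sqrt n$, however, change only by a rescaling and by noise of order $1/n$ with conditional mean close to zero. An index satisfying (A1) cannot react to such noise. Since $v$ is arbitrary, the estimate cannot use the information in the shape of the density of $z_2$.
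\end{remark}

\subsection{Sharpness}

The known optimal fastICA estimate attains the bound. We record that it belongs to the class of Definition \ref{def:stable}.

\begin{theorem}\label{th:sharp}
In addition to (S), let the sources have finite fourth moments and positive densities whose scores $\psi_k$ have bounded continuous derivatives. Then the indices $Q_{nk}(y)=\sum_i\log f_k(y_i^{st})$ admit a stable deflation-based estimate with $n(p-1)\hat D^2\to_d\chi$.
\end{theorem}

Thus the best attainable accuracy depends on the order throughout the stable class. The bound $\Ld$ is smallest when the sources are extracted in decreasing order of $\I_k$.

\section{Indices without local assumptions}\label{sec:univ}

\subsection{A universal construction}

Let $\tilde\Gamma(X)$ be a Borel estimate defined for almost all $X$. We call it \emph{equivariant} if
\[
\tilde\Gamma(PXA^T+1_nb^T)=J\,\tilde\Gamma(X)A^{-1}
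\]
for all permutation matrices $P$, nonsingular $A$ and $b\in\R^p$, with a sign-change matrix $J$ that may depend on all the arguments. The domain of $\tilde\Gamma$ is taken to be invariant under these maps.

\begin{theorem}\label{th:univ}
For each large $n$, let $\tilde\Gamma$ be a white equivariant estimate. There are infinitely differentiable projection indices $Q_n$, with $0\le Q_n\le1$ and $Q_n(-y)=Q_n(y)$, that have the following property. If $x$ has a bounded density and finite second moments, then, with probability tending to one, every deflation-based estimate $\hat\Gamma$ that uses $Q_n$ at all steps satisfies
\[
\min_J\|J\hat\Gamma\tilde\Gamma^{-1}-I_p\|\le1/n .
\]
\end{theorem}

The indices depend on the estimator $\tilde\Gamma$ but not on the distribution of $x$, which need not follow model (\ref{model}). Each evaluation of $Q_n$ uses a single projection and nothing else.

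\subsection{An efficient perturbation of the kurtosis}

Whitening alone has a cost \citep{Cardoso94}. For a white root-$n$ consistent estimate, $T_{kl}+T_{lk}=-B_{kl}$ has variance one. The Cram\'er--Rao bound for $T_{kl}-T_{lk}$ is $(\I_k+\I_l+2)/(\I_k\I_l-1)$. The benchmark for white estimates is therefore
\[
\Lw=\sum_{k<l}\frac{(\I_k+1)(\I_l+1)}{2(\I_k\I_l-1)}
=\sum_{k<l}\left(\frac{\I_k-1}{\I_k+1}+\frac{\I_l-1}{\I_l+1}\right)^{-1}.
\]
It is smaller than $\Ld$ as soon as two sources are non-normal, and it equals $\Ld/2$ when the information numbers are equal. The same factor separates deflation-based from symmetric fastICA for identically distributed sources \citep{Squared}.

Let $\kappa_k=Ez_k^4-3$, and let $\hat\kappa(y)$ be the sample excess kurtosis of $y$.

\begin{theorem}\label{th:kurt}
Let $\Omega=I_p$. Let the sources have finite eighth moments, $\kappa_1^2>\dots>\kappa_p^2$, and positive symmetric densities whose scores have bounded continuous derivatives. For every positive sequence $c_n\to\infty$ there are infinitely differentiable projection indices $Q_n^*$, depending on the densities, with
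\[
\hat\kappa(y)^2\le Q_n^*(y)\le\hat\kappa(y)^2+c_n/n\quad\mbox{for all nonconstant } y,
\]
such that the following holds. Every deflation-based estimate that uses $Q_n^*$ at all steps is root-$n$ consistent for $I_p$ up to signs, and $n(p-1)\hat D^2$ converges in distribution to a weighted sum of $\chi_1^2$ variables with mean $\Lw$.
\end{theorem}

Hence Theorem \ref{th:conv} becomes false if (A1) and (A2) are replaced by smoothness of each index and exact global maximization. The scale $1/n$ is the critical one, because a uniform perturbation of size $o(1/n)$ changes the local criterion of $n\hat\kappa^2$ only by $o(1)$.

\subsection{A numerical comparison}

\citet{INOO} used Laplace, logistic and $beta(3,3)$ sources. These satisfy (S), are log-concave, and have information numbers $2$, $\pi^2/9$ and $10/7$. Table \ref{tab} compares their limiting means with our bound. In the second order, no stable estimate improves on the nonlinearity tanh by more than 13 per cent. The third order gives the smallest bound, which still exceeds $\Lw=9.09$ and $\Lc=8.90$. The Laplace and beta densities do not meet the smoothness conditions of Theorems \ref{th:sharp} and \ref{th:kurt}, so only the lower bounds are asserted for this example.

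\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
Extraction order & pow3 & tanh & $\Ld$\\ \hline
beta, logistic, Laplace & 51.66 & 50.74 & 33.03\\
Laplace, logistic, beta & 57.86 & 31.78 & 27.70\\
Laplace, beta, logistic & & & 11.67
\end{tabular}
\caption{Limiting means of $n(p-1)\hat D^2$ reported by \citet{INOO}, and the lower bound for stable deflation-based estimates.}\label{tab}
\end{table}

\section{Summary}

Under condition (S), no stable deflation-based estimate is asymptotically more accurate than the optimal fastICA limit for the same extraction order. A new index may have advantages in identifiability, robustness or adaptivity, but within this class it cannot recover the efficiency lost by deflation. Outside the class, deflation reproduces any white equivariant estimate. That construction is an existence result and gives no practical algorithm. We have not determined how rapidly an index must oscillate to beat the bound, and the lower bound does not cover extraction orders that remain random in the limit.

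\section*{Appendix}

We use the following standard facts \citep[Chapter 6 and Lemma 25.14]{vdV}. Let $f$ be the density of $z$, and let densities $f^{(n)}$ satisfy
\begin{equation}\label{dqm}
\sqrt n\,\big(\sqrt{f^{(n)}}-\sqrt f\big)\to\tfrac12\sigma\sqrt f\quad\mbox{in } L^2 .
\end{equation}
Then the log-likelihood ratio of the two samples is $n^{-1/2}\sum_i\sigma(Z_i)-\frac12E\sigma^2+o_P(1)$, their laws are mutually contiguous, and Le Cam's third lemma applies.

If $z_j$ is replaced by $z_j+t^Tz/\sqrt n$ with $t_j=0$, then (\ref{dqm}) holds with $\sigma=\psi_j(z_j)t^Tz$. This follows by dominated convergence from the $L^2$ differentiability of the translates of $\sqrt{f_j}$. In particular, the law of $Z(e_j+t/\sqrt n)$ is contiguous to that of $Ze_j$.

\subsection*{The Proof of Theorem \ref{th:lip}}

Let $Y=Ze_k$ and let $W$ consist of the other columns of $Z$. For $t$ in a fixed cube $K\subset\R^{p-1}$ put
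\[
Y_t=Y+Wt/\sqrt n\qquad\mbox{and}\qquad\Lambda(t)=\prod_{i=1}^n f_k(Y_{t,i})/f_k(Y_i).
\]
For each $t$, $\log\Lambda(t)$ is asymptotically normal. It is concave in $t$, so its minimum over $K$ is attained at a vertex. Let $\mathcal E$ be the event that, for all $t\in K$, $\Lambda(t)\ge1/c$ and the sample standard deviation of $Y_t$ exceeds $1/2$. Then $\liminf P(\mathcal E)$ is arbitrarily close to one for large $c$.

The function $Q=Q_{nk}$ is locally Lipschitz and hence differentiable almost everywhere. Put $h(y)=\nabla Q(y)/\sqrt n$ where the gradient exists and the standard deviation of $y$ exceeds $1/2$, and $h(y)=0$ elsewhere. Then $\|h\|\le2L$. Each $Y_t$ has a density. Hence, almost surely on $\mathcal E$, the function $M_k$ is Lipschitz on $K$ with gradient $W^Th(Y_t)$ for almost all $t$. A change of variables gives
\[
E\big[1_{\mathcal E}\|W^Th(Y_t)\|^{2p}\big]\le c\,E\big[\Lambda(t)\|W^Th(Y_t)\|^{2p}\big]\le c\,E\|W^Th(Y)\|^{2p}.
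\]
The entries of $W$ are centered, independent of each other and of $Y$, and have moments of all orders. By Rosenthal's inequality the right side is bounded in $n$. Integrating over $K$ and applying Morrey's inequality, we find that the H\"older seminorm of $M_k$ of order $1/2$ on $K$ is $O_P(1)$. This implies (A1). \qed

\subsection*{The Proof of Theorem \ref{th:conv}}

Fix $k<l$, real numbers $\theta$ and $\eta$, and a smooth function $v$ with compact support in $\{f_l>0\}$. Let $\Phi_s$ be the flow on $\R$ given by $\partial_s\Phi_s=v(\Phi_s)$, $\Phi_0(x)=x$. Define $z'$ by changing only coordinate $l$ of $z$, and then $z''$ by changing only coordinate $k$ of $z'$:
\[
z_l'=\Phi_{\eta z_k/\sqrt n}(z_l),\qquad z_k''=z_k+\theta z_l'/\sqrt n .
\]
Applying these maps to the rows of $Z$ gives $Z'$ and $Z''$. Put $b_v=v\psi_l-dv/dx$.

\begin{lemma}\label{lem:score}
(i) The density of $z''$ satisfies (\ref{dqm}) with $\sigma=\theta\psi_k(z_k)z_l+\eta z_kb_v(z_l)$. The case $\theta=0$ covers $z'$.

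(ii) If $Eg(z)=0$ and $Eg(z)^2<\infty$, then $n^{-1/2}\sum_i\{g(Z_i'')-g(Z_i)\}\to_PE[g\sigma]$.

(iii) The functions $b_v$ are dense among the functions of mean zero in $L^2(f_l)$.
\end{lemma}

\begin{proof}
(i) The flow acts on root densities by the unitary group $r\mapsto r(\Phi_{-s})(\partial_x\Phi_{-s})^{1/2}$. At $r=\sqrt{f_l}$ the orbit has $L^2$ derivative $\frac12b_v\sqrt{f_l}$ at $s=0$, and it is Lipschitz in $s$. Substitute $s=\eta z_k/\sqrt n$ and use dominated convergence to obtain the claim for $z'$. The map $z'\mapsto z''$ acts on $L^2(\R^p)$ by unitary operators that converge strongly to the identity. Hence the two derivatives add.

(ii) Let $g$ be bounded and continuous. The variance of $g(z'')-g(z)$ tends to zero, and $\sqrt n$ times its mean tends to $E[g\sigma]$ by (\ref{dqm}). A general $g$ differs from a centered bounded continuous function by a remainder $g_0$ of arbitrarily small $L^2(f)$ norm. The normalized sums of $g_0$ over $Z$ and over $Z''$ converge to $N(0,Eg_0^2)$ and $N(E[g_0\sigma],Eg_0^2)$. This proves the claim.

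(iii) Each $b_v=-(vf_l)'/f_l$ has mean zero. If $h\in L^2(f_l)$ is orthogonal to all of them, then $\int h\,(vf_l)'=0$ for all $v$. On the interval $\{f_l>0\}$ the density is continuous and locally in the Sobolev space $H^1$. By approximation in $H^1$ we may therefore take $v=\phi/f_l$ for any test function $\phi$ on this interval. Thus $\int h\phi'=0$ for all such $\phi$, and $h$ is constant.
\end{proof}

The next lemma is the main step. Let $M_j'$ be the local criterion computed from $Z'$.

\begin{lemma}\label{lem:blind}
For $j\le k$, $M_j'-M_j\to_P0$ uniformly on bounded sets.
\end{lemma}

\begin{proof}
By contiguity $M_j'$ also satisfies (A1), and $Z'e_j=Ze_j$. It is therefore enough to fix $t$, put $a=e_j+t/\sqrt n$ and $Q=Q_{nj}$, and prove that $Q(Z'a)-Q(Za)\to_P0$.

\emph{Step 1: the perturbation is nearly centered.} Let $m=Ev(z_l)$ if $j=k$, and $m=0$ otherwise. Put
\[
d_n=1+t_l\eta m/n,\qquad U=a^Tz,\qquad\zeta_n=n\,(a^Tz'/d_n-U).
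\]
Since $|\Phi_s(x)-x|\le|s|\sup|v|$, dominated convergence gives
\[
\zeta_n\to\zeta(z)=t_l\eta z_k\{v(z_l)-m\}\quad\mbox{in } L^2 .
\]
In both cases $E(\zeta(z)\mid z_j)=0$. Let $z^*$ be $z$ with $z_j$ replaced by $U$. Its law tends to that of $z$ in total variation, and $\zeta(z^*)\to\zeta(z)$ in $L^2$. By uniform integrability,
\[
\sup_{|g|\le1}|E[g(U)\zeta_n]|=\sup_{|g|\le1}|E[g(z_j)\zeta(z)]|+o(1)=o(1).
\]
So $E(\zeta_n\mid U)\to0$ in $L^1$, and also in $L^2$ because the variables $\zeta_n^2$ are uniformly integrable.

\emph{Step 2: independent noise hides the perturbation.} Let $w$ be an independent copy of $z_l$ and fix $\delta>0$. We claim that the squared Hellinger distance between the laws of
\begin{equation}\label{pairs}
(U,\ \delta w+\zeta_n/\sqrt n)\qquad\mbox{and}\qquad(U,\ \delta w)
\end{equation}
is $o(1/n)$. Let $r$ be the root density of $\delta w$ and $\dot r$ its derivative. The functions
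\[
\omega_1(s)=s^{-2}\!\int\{r(x-s)-r(x)+s\dot r(x)\}^2dx,\qquad
\omega_2(s)=s^{-2}\!\int\{(r^2+s^2\dot r^2)^{1/2}-r\}^2dx
\]
are bounded and tend to zero as $s\to0$. For $\omega_2$ this follows by dominated convergence, since $\dot r=0$ almost everywhere on $\{r=0\}$.

Given $U$, the second coordinate of the first pair in (\ref{pairs}) has root density
\[
r_n(x)=\big(E[r(x-\zeta_n/\sqrt n)^2\mid U]\big)^{1/2}.
\]
Put $\tau_n^2=\mathrm{Var}(\zeta_n\mid U)$. The conditional $L^2$ norm of $r(x)-\dot r(x)\{\zeta_n-E(\zeta_n\mid U)\}/\sqrt n$ is $(r(x)^2+\dot r(x)^2\tau_n^2/n)^{1/2}$. The triangle inequality for this norm gives
\[
\frac n3\,E\!\int(r_n-r)^2\le E\big[\zeta_n^2\omega_1(\zeta_n/\sqrt n)\big]+E\big[E(\zeta_n\mid U)^2\big]\!\int\dot r^2+E\big[\tau_n^2\omega_2(\tau_n/\sqrt n)\big].
\]
The right side tends to zero by Step 1 and uniform integrability. This proves the claim.

\emph{Step 3: comparison of the indices.} Let $W$ be an independent copy of $Ze_l$. By Step 2, the total variation distance between the laws of
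\begin{equation}\label{tv}
(Za,\ Z'a/d_n+\delta W/\sqrt n)\qquad\mbox{and}\qquad(Za,\ Za+\delta W/\sqrt n)
\end{equation}
tends to zero for every fixed $\delta$. It then also does so along some sequence $\delta=\delta_n\downarrow0$.

The laws of $(Za,W)$ and $(Z'a,W)$ are contiguous to that of $(Ze_j,Ze_l)$. Hence (A1) gives
\[
Q(Za+\delta_nW/\sqrt n)-Q(Za)\to_P0,\qquad Q(Z'a+d_n\delta_nW/\sqrt n)-Q(Z'a)\to_P0 .
\]
By (\ref{tv}) and the scale invariance of $Q$, the first relation implies $Q(Z'a+d_n\delta_nW/\sqrt n)-Q(Za)\to_P0$. Subtracting the second completes the proof.
\end{proof}

\begin{lemma}\label{lem:shift}
For $j\le k$, $\hat T_j(Z'')=\hat T_j(Z)-\theta1_{\{j=k\}}e_l+o_P(1)$.
\end{lemma}

\begin{proof}
By contiguity, the conditions of Definition \ref{def:stable} hold for the data $Z''$. We have $Z''=Z'A^T$ with $A=I_p+\theta e_ke_l^T/\sqrt n$. For $j\le k$,
\[
A^T(e_j+t/\sqrt n)=e_j+t^*/\sqrt n,\qquad t^*=t+\theta\big(1_{\{j=k\}}+t_k/\sqrt n\big)e_l .
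\]
Let $T_j^*$ be the image of $\hat T_j(Z'')$ under $t\mapsto t^*$. Then $T_j^*=O_P(1)$. It satisfies (A2) for the criterion $M_j'$ and the feasible set $\mathcal T_j^*$ formed from the covariance matrix of $Z'$ and from $T_1^*,\dots,T_{j-1}^*$. We show by induction on $j$ that $T_j^*-\hat T_j\to_P0$, where $\hat T_j=\hat T_j(Z)$.

The set $\mathcal T_j$ is given by $t_j=0$ and the equations
\[
t^T\hat S(e_m+\hat T_m/\sqrt n)=-\sqrt n\hat S_{jm}-e_j^T\hat S\hat T_m,\qquad m<j,
\]
and $\mathcal T_j^*$ by the corresponding equations. In both systems the coefficient vectors are $e_m+o_P(1)$ and the right sides are $O_P(1)$. As $m<j<l$, the element $\hat S_{jm}$ is the same for $Z$ and $Z'$. By the induction hypothesis the right sides differ by $o_P(1)$. Hence there are points $s^*\in\mathcal T_j^*$ and $s\in\mathcal T_j$ with $s^*=\hat T_j+o_P(1)$ and $s=T_j^*+o_P(1)$.

Conditions (A1) and (A2) imply $M_j'(s^*)\le M_j'(T_j^*)+o_P(1)$. With Lemma \ref{lem:blind} and (A1) we get
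\[
M_j(\hat T_j)=M_j'(s^*)+o_P(1)\le M_j'(T_j^*)+o_P(1)=M_j(s)+o_P(1).
\]
By (A2), $s-\hat T_j\to_P0$. This completes the induction.
\end{proof}

We now prove the theorem. Whiteness gives $\hat T_{lk}=-\hat T_{kl}-\hat B_{kl}+o_P(1)$. For $j<m$ put $\hat R_{jm}=\hat T_{jm}+\alpha_j\hat\Delta_{jm}$. Still with $k<l$ fixed, let the vector $\hat V$ collect
\[
\hat R_{jm}\quad(j\le k,\ j<m)\qquad\mbox{and}\qquad(\hat\Delta_{jm},\hat B_{jm})\quad(j<m,\ (j,m)\ne(k,l)).
\]
Replace $Z$ by $Z''$. By Lemma \ref{lem:score}(ii), $\hat\Delta_{kl}$ changes by $\theta(\I_k-1)+o_P(1)$, while $\hat\Delta_{jm}$ and $\hat B_{jm}$ change by $o_P(1)$ for all other pairs. By Lemma \ref{lem:shift}, $\hat T_{kl}$ changes by $-\theta+o_P(1)$ and the other elements of the first $k$ rows by $o_P(1)$. Thus $\hat V(Z'')=\hat V(Z)+o_P(1)$.

Let $V$ be the limit of $\hat V$ along the given subsequence. Along a further subsequence, $n^{-1/2}\sum_iz_{ik}b_v(z_{il})$ converges jointly with the other variables, say to $B_v$. The triple $(\Delta_{kl},B_{kl},B_v)$ is centered normal, and $E(B_v-B_{kl})^2=E(b_v(z_l)-z_l)^2$. Le Cam's third lemma gives, for bounded continuous $g$,
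\[
E\big[g(V)\,e^{\Lambda-\mathrm{Var}(\Lambda)/2}\big]=Eg(V),\qquad\Lambda=\theta(\Delta_{kl}+B_{kl})+\eta B_v .
\]
By Lemma \ref{lem:score}(iii) we can make $E(B_v-B_{kl})^2$ arbitrarily small. Replacing $B_v$ by $B_{kl}$ then changes the exponential factor arbitrarily little in $L^1$, so the identity holds with $B_{kl}$ in place of $B_v$. Since $\theta$ and $\eta$ are arbitrary, uniqueness of Laplace transforms shows that
\begin{equation}\label{indep}
V\mbox{ is independent of }(\Delta_{kl},B_{kl}).
\end{equation}
This contains part 1.

When $\hat\Gamma$ is close to $I_p$, Lemma 4.1 of \citet{INOO} reads $(p-1)\hat D^2=\sum_k(1-\hat\gamma_{kk}^2/\|\hat\gamma_k\|^2)$. So $n(p-1)\hat D^2=\sum_{k\ne l}\hat T_{kl}^2+o_P(1)$, and its limit is
\[
\sum_{k<l}\|N_{kl}+(R_{kl},-R_{kl})\|^2,\qquad N_{kl}=(-\alpha_k\Delta_{kl},\ \alpha_k\Delta_{kl}-B_{kl}).
\]
As $E\|N_{kl}\|^2=2\alpha_k+1=(\I_k+1)/(\I_k-1)$, part 3 follows.

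For part 2, delete the variables $R_{kl}$ from this sum one at a time, in decreasing order of $k$. When the pair $(k,l)$ is reached, $R_{kl}$ and all the other terms of the current sum are functions of the vector $V$ in (\ref{indep}). A centered normal vector is at least as likely to lie in a centered ball as in any translate of it \citep{Anderson}. Conditionally on $V$, the deletion therefore cannot decrease the probability that the sum is at most $c$. The final sum is $\chi$. Part 2 follows from tightness and the portmanteau theorem. \qed

\subsection*{The Proof of Theorem \ref{th:sharp}}

Write the standardized coordinates of $Z(e_k+t/\sqrt n)$ as $z_{ik}+d_i(t)$, and let $s(t)^2$ be the sample variance of this projection. Uniformly for bounded $t$, we have $|d_i(t)|\le O_P(n^{-1/2})(1+\|Z_i\|)$ and
\[
s(t)^2=s(0)^2+\frac1n\Big(2\sum_{l\ne k}t_l\hat B_{kl}+\|t\|^2\Big)+o_P(1/n).
\]
Expand $\log f_k$ to second order at $z_{ik}$. The total remainder is $o_P(1)$ because $\psi_k'$ is bounded and continuous. The first-order terms contribute $-\sum_{l\ne k}t_l\hat\Delta_{kl}+\frac12\|t\|^2+o_P(1)$ to $M_k(t)$. As $E\psi_k'(z_k)=\I_k$, the second-order terms contribute $-\frac12\I_k\|t\|^2+o_P(1)$. Hence
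\[
M_k(t)=-\sum_{l\ne k}t_l\hat\Delta_{kl}-\tfrac12(\I_k-1)\|t\|^2+o_P(1),
\]
uniformly on balls whose radii grow slowly enough. On bounded sets the constraints fix the coordinates $t_j$, $j<k$, up to $o_P(1)$ and leave the others free. Successive maximizers over the slowly growing balls thus satisfy Definition \ref{def:stable}, with $\hat T_{kl}=-\alpha_k\hat\Delta_{kl}+o_P(1)$ for $l>k$. \qed

\subsection*{The Proof of Theorem \ref{th:univ}}

Lemma \ref{lem:venetian} is the classical Venetian blind construction; see \citet{CMT} for a recent account. Lemma \ref{lem:sundial} is a localized, approximate form of the theorem of \citet{Falconer}. We prove both in the form needed here. For a set $F$ in the $(s,y)$-plane, its $a$-\emph{shadow} is $\{y-as:(s,y)\in F\}$. This is the set of intercepts of the lines of slope $a$ that meet $F$.

\begin{lemma}\label{lem:venetian}
Let $F$ be a vertical segment, $I$ and $I'$ disjoint compact intervals, and $\varepsilon>0$. There is a finite union $F'$ of vertical segments, within distance $\varepsilon$ of $F$, whose $a$-shadow contains that of $F$ for $a\in I$ and has length at most $\varepsilon$ for $a\in I'$.
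\end{lemma}

\begin{proof}
By reflection we may assume that $I=[a_0,a_1]$ lies to the left of $I'$. Divide $I'$ by points $\sigma_1>\dots>\sigma_N$ with spacing at most $h$. Start from $F_0=F$. To obtain $F_m$, cut $F_{m-1}$ into short segments, and replace each by the segment of slope $\sigma_m$ with the same midpoint and the same $a_1$-shadow.

A segment of slope $\sigma>a_1$ whose $a_1$-shadow has length $\ell$ has an $a$-shadow of length $\ell|\sigma-a|/(\sigma-a_1)$. For a vertical segment this length is $\ell$. For $a\le a_1$ it does not decrease when $\sigma$ decreases, so no step shrinks an $a$-shadow with $a\in I$. For $a\in I'$ choose $m$ with $|\sigma_m-a|\le h$. The $a$-shadow of $F_m$ has length at most $h\,\mathrm{length}(F)/\mathrm{dist}(I,I')$, which is below $\varepsilon/2$ for small $h$.

Finally, cut $F_N$ into short segments and replace each by the vertical segment with the same midpoint and the same $a_0$-shadow. Again no shadow with $a\in I$ shrinks. If the pieces are short enough at each step, the resulting $F'$ lies in so small a neighbourhood of every $F_m$ that its $a$-shadow, $a\in I'$, is longer than that of $F_m$ by at most $\varepsilon/2$.
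\end{proof}

Let $H=\{y\in\R^n:1_n^Ty=0\}$. Let $\mathcal G_r$ be the set of its $r$-dimensional subspaces, with the uniform probability measure $\mu_r$. The elements of $\mathcal G_1$ are called lines. A subspace \emph{meets} a set of lines if it contains one of them. The distance $d$ between two lines is their angle, and the distance between two tuples of lines is the largest angle between corresponding members.

\begin{lemma}\label{lem:sundial}
Let $2\le r\le n-2$ and $\varepsilon>0$. Let $\mathcal K\subset\mathcal G_r$ be compact, and let $O$ be an open set of lines met by every $V\in\mathcal K$. There is a compact $K\subset O$, met by every $V\in\mathcal K$, with $\mu_r\{V\notin\mathcal K:V\mbox{ meets }K\}<\varepsilon$.
\end{lemma}

\begin{proof}
Take an open $\mathcal N\supset\mathcal K$ with $\mu_r(\mathcal N\setminus\mathcal K)<\varepsilon/2$. Given $V_0\in\mathcal K$, choose linear coordinates $(x_0,s,y)\in\R\times\R^{r-1}\times\R^{n-1-r}$ on $H$ such that $V_0=\{y=0\}$ and the line through $(1,0,0)$ is in $O$. Identify the point $(s,y)$ with the line through $(1,s,y)$. The subspaces $V(A,b)=\{y=x_0b+As\}$ form a chart of full measure, in which $\mu_r$ has a density. Such a subspace contains $(s,y)$ exactly when $y=b+As$.

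Write $|\cdot|$ for the largest absolute entry. Call a set $\{s\}\times\prod_iF_i$, with compact intervals $F_i$, a plate. For small $\rho$, the cube $\mathcal Q=\{|A|\le\rho,|b|\le\rho\}$ lies in $\mathcal N$ and the plate $K_0=\{s=0,|y|\le\rho\}$ lies in $O$. Finitely many such cubes cover $\mathcal K$. It suffices to find, for each cube, a compact set close to $K_0$ that is met by all of $\mathcal Q$ and by an arbitrarily small measure of other subspaces.

Choose $\rho'>\rho$ and $c>\rho'$ so that the subspaces with $\rho<|A|<\rho'$ or $|A|>c$ have small measure. Fix an entry $(i,j)$ of $A$, and let $I=[-\rho,\rho]$ and $I'=\pm[\rho',c]$. Given a plate $\{s^0\}\times\prod_mF_m$, apply Lemma \ref{lem:venetian} with tolerance $h$ to the segment $\{0\}\times F_i$. For each resulting segment $\{\tau\}\times F$, form a plate over $s^0+\tau e_j$ whose $i$th side is $F$ and whose other sides are the $F_m$ extended by $\rho h$ at both ends. The new plates have two properties.
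\begin{itemize}
\item If $|A|\le\rho$ and $V(A,b)$ meets the old plate, then it meets a new one.
\item If $|A|\le c$ and $A_{ij}\in I'$, then the vectors $b$ for which $V(A,b)$ meets a new plate have Lebesgue measure $O(h)$, uniformly in $A$.
\end{itemize}
Starting from $K_0$, do this to all current plates, once for each entry and each sign. Take each tolerance so small that the earlier measure bounds increase by as little as we wish. This is possible because each stage has finitely many plates.

The final union is met by all of $\mathcal Q$. The pairs $(A,b)$ with $\rho'\le|A|\le c$ that meet it have arbitrarily small Lebesgue measure. So do those with $|A|\le\rho$ and $|b|>\rho$, because the union is arbitrarily close to $K_0$. Absolute continuity of $\mu_r$ finishes the proof.
\end{proof}

Lemma \ref{lem:sundial} can steer one extraction step. A later step, however, searches only the orthogonal complement of the earlier lines, while its target depends on all the data. We use the freedom in the earlier lines to encode the later targets in this complement.

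A \emph{frame} of $V\in\mathcal G_r$ is an $r$-tuple of orthogonal lines in $V$. A \emph{rule} is a Borel map that assigns a frame $v(V)$ to almost every $V$ and satisfies $v(\pi V)=\pi v(V)$ for all permutations $\pi$ of the $n$ coordinates. A \emph{scheme} consists of permutation invariant open sets of lines $E_s$ and $O_s$, $s=2,\dots,r$, with $\overline{E_s}\subset O_s$.

A \emph{run} from $V$ starts with $W_r=V$. At $W_s$, $s\ge2$, it chooses any line $u\in O_s$ contained in $W_s$ and moves to $W_{s-1}=W_s\cap u^\perp$. Its last line is $W_1$, so a complete run produces a frame of $V$. For an $r$-tuple $c$ of lines, let $\mathcal U_r(c,\varepsilon)$ be the interior of the set of those $V$ for which
\begin{itemize}
\item every $W_s$, $s\ge2$, that a run from $V$ can reach meets $E_s$, and
\item every frame produced by a run from $V$ is at distance less than $\varepsilon$ from $c$.
\end{itemize}

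\begin{lemma}\label{lem:code}
For $1\le r\le n-2$, every rule $v$ on $\mathcal G_r$ and every $\varepsilon>0$, there is a scheme such that $V\in\mathcal U_r(v(V),\varepsilon)$ for all $V$ outside a Borel set of measure less than $\varepsilon$.
\end{lemma}

\begin{proof}
The case $r=1$ is trivial. Let $r\ge2$, assume the claim for $r-1$, and put $\delta=\varepsilon/6$. For a tuple $c$, let $c^-$ be $c$ without its first member. We use twice that $V\cap u^\perp$ has law $\mu_{r-1}$ if $V$ has law $\mu_r$ and $u$ is a uniform line in $V$.

Fix $e\in H$ whose coordinates have distinct absolute values. Let $P_W$ be the orthogonal projection onto $W$, and put $\phi(W)=\max_\pi\|P_W\pi e\|^2$. Let $\mathcal D_s\subset\mathcal G_s$ be the open set on which only the identity attains this maximum. The lines through the vectors $\pi e$ are distinct, so $W\mapsto\|P_W\pi e\|^2$ are distinct analytic functions on $\mathcal G_s$ for $1\le s\le n-2$. Hence the sets $\pi\mathcal D_s$ are disjoint and cover almost all of $\mathcal G_s$.

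\emph{Step 1: coding.} Choose $(r-1)$-tuples $c^0,\dots,c^{N-1}$ such that every $(r-1)$-tuple of lines is at distance less than $\delta$ from one of them. Let $m$ be a positive integer. For $W\in\mathcal D_{r-1}$, let $w_m(W)$ be a Borel choice of a frame of $W$ nearest to $c^j$, where $j=\lfloor m\phi(W)\rfloor\bmod N$. Extend $w_m$ to a rule by permutations. Put
\[
C_m(V)=\{u\subset V:\ d(u,v_1(V))<\delta,\ d(w_m(V\cap u^\perp),v(V)^-)<3\delta\}.
\]
We claim that, for almost every $V$, this set has nonempty interior among the lines of $V$ for all large $m$.

For almost every $V$, all $P_V\pi e$ are nonzero, and $V\cap u^\perp$ lies in some $\pi\mathcal D_{r-1}$ for almost all $u\subset V$. So there are a permutation $\pi$ and a nonempty open set of lines $u\subset V$, within $\delta$ of $v_1(V)$, on which $V\cap u^\perp\in\pi\mathcal D_{r-1}$. On this set
\[
\phi(V\cap u^\perp)=\|P_V\pi e\|^2-\|P_u\pi e\|^2 .
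\]
This is a nonconstant analytic function of $u$, so its range contains an interval. Choose $j$ with $d(\pi c^j,v(V)^-)<\delta$. For large $m$ we have $\lfloor m\phi\rfloor\equiv j\pmod N$ on a nonempty open subset.

For $u$ in that subset, the plane rotation taking $v_1(V)$ to $u$ carries $v(V)^-$ to a frame of $V\cap u^\perp$ and moves each line by less than $\delta$. The frame $w_m(V\cap u^\perp)$ is therefore within $2\delta$ of $\pi c^j$, and within $3\delta$ of $v(V)^-$. This proves the claim.

We can now fix $m$ and $\rho\in(0,1)$ such that $C_m(V)$ has uniform measure greater than $\rho$ for all $V$ outside a set of measure $\delta$.

\emph{Step 2: the later lines.} Apply the induction hypothesis to $w_m$ with tolerance $\rho\delta$. This gives $E_s$ and $O_s$ for $s<r$, and an exceptional set $\mathcal B$. By Markov's inequality, the lines $u\subset V$ with $V\cap u^\perp\in\mathcal B$ have measure less than $\rho$ for all $V$ outside a set of measure $\delta$. Hence every $V$ in a Borel set $\mathcal A$ of measure at least $1-2\delta$ contains a line $u$ with
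\begin{equation}\label{goodline}
d(u,v_1(V))<\delta\qquad\mbox{and}\qquad V\cap u^\perp\in\mathcal U_{r-1}(v(V)^-,4\delta).
\end{equation}
This property is preserved by permutations, so we may take $\mathcal A$ invariant.

\emph{Step 3: the first line.} Consider triples $(c,\mathcal N,O)$, where $c$ belongs to a countable dense set of $r$-tuples and $\mathcal N\subset\mathcal G_r$ and $O\subset\mathcal G_1$ belong to countable bases of open sets. Keep the triples for which $O$ lies within $5\delta$ of $c_1$ and
\[
V'\cap u'^\perp\in\mathcal U_{r-1}(c^-,5\delta)\quad\mbox{whenever } V'\in\mathcal N,\ u'\in O,\ u'\subset V'.
\]
Say that such a triple \emph{serves} $V$ if $V\in\mathcal N$, $V$ meets $O$ and $d(c,v(V))<\delta$. This is a Borel condition on $V$. By (\ref{goodline}) and the openness of $\mathcal U_{r-1}$, every $V\in\mathcal A$ is served by some triple.

By inner regularity there are finitely many disjoint compact sets $\mathcal K_j\subset\mathcal A\cap\mathcal D_r$, each served by a single triple $(c^{(j)},\mathcal N^{(j)},O^{(j)})$, such that the disjoint copies $\pi\mathcal K_j$ have total measure greater than $1-3\delta$. Lemma \ref{lem:sundial} gives compact sets $K_j\subset O^{(j)}$ with the following property. Outside a set of measure $\delta$, each $V\in\pi\mathcal K_j$ meets $\pi K_j$ and no $\pi'K_i$ with $(\pi',i)\ne(\pi,j)$.

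Choose $\tau>0$ so small that the $2\tau$-neighbourhood of each $K_j$ lies in $O^{(j)}$ and that, outside a further set of measure $\delta$, such a $V$ has distance greater than $2\tau$ from all these other copies. Let $E_r$ and $O_r$ be the open $\tau$- and $2\tau$-neighbourhoods of $\bigcup_{\pi,j}\pi K_j$.

Let $V\in\mathcal K_j$ be nonexceptional. Every $V'$ close enough to $V$ lies in $\mathcal N^{(j)}$, meets $E_r$, and meets $O_r$ only in lines of $O^{(j)}$. Therefore
\[
V\in\mathcal U_r(c^{(j)},5\delta)\subset\mathcal U_r(v(V),\varepsilon).
\]
The same argument applies to $\pi\mathcal K_j$. The excluded subspaces have measure at most $5\delta<\varepsilon$.
\end{proof}

We now prove the theorem. Let $X_c$ be the centered data matrix and $V(X)\in\mathcal G_p$ its column space. Two data matrices give the same $V(X)$ exactly when they are affine images of each other. The lines spanned by $X_c\tilde\gamma_1,\dots,X_c\tilde\gamma_p$ therefore define a rule $v$ on $\mathcal G_p$. Let $\beta_n$ be the volume of the ball $\{\|X\|\le n\}$ in $\R^{n\times p}$. Apply Lemma \ref{lem:code} with
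\[
\varepsilon_n=\min\{1/(n\sqrt p),\ n^{-n}/\beta_n\}.
\]
If $X$ is uniform on this ball, then $V(X)$ has law $\mu_p$. If the density of $x$ is bounded by $b$, the probability that $V(X)$ is exceptional is thus at most
\[
P(\|X\|>n)+b^n\beta_n\varepsilon_n\le E\|x\|^2/n+(b/n)^n\to0 .
\]

Take smooth permutation invariant functions $h_s:\mathcal G_1\to[0,1]$ equal to one on $E_s$ and to zero outside $O_s$. Put
\[
Q_n=2^{-p-1}\sum_{s=2}^p2^sh_s ,
\]
and let $Q_n(y)$ be the value at the line through $y^{st}$. This is a smooth even projection index.

Let $V$ be nonexceptional and let a run reach $W_s$, $s\ge2$. Then $W_s$ does not meet $O_{s'}$ for any $s'>s$. Indeed, such a line would have been an admissible choice at $W_{s'}$. It would then be within $2\varepsilon_n<\pi/2$ of the line actually chosen there, to which it is orthogonal. Since $\sum_{2\le j<s}2^j=2^s-4$, it follows that
\begin{equation}\label{gap}
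Q_n(u)\ge Q_n(u')+2^{1-p}\qquad\mbox{for all } u,u'\subset W_s\mbox{ with } u\in E_s,\ u'\notin O_s .
\end{equation}
As $W_s$ meets $E_s$, every maximizer of $Q_n$ on $W_s$ lies in $O_s$. By induction, the lines spanned by $X_c\hat\gamma_1,\dots,X_c\hat\gamma_p$ form a run and are within $\varepsilon_n$ of $v(V)$. The entries of the orthogonal matrix $\hat\Gamma\tilde\Gamma^{-1}$ are the inner products of the unit vectors $X_c\hat\gamma_k/\sqrt n$ and $X_c\tilde\gamma_l/\sqrt n$. Its $k$th row is thus within $\varepsilon_n$ of $\pm e_k$, which proves the theorem. \qed

\subsection*{The Proof of Theorem \ref{th:kurt}}

We first construct a target by the usual one-step method. Let $\Gamma_0$ be the FOBI estimate \citep{Cardoso89}, with rows in decreasing order of squared sample kurtosis and ties broken by the FOBI eigenvalues. It is white and equivariant. With finite eighth moments and distinct kurtoses it is root-$n$ consistent for $I_p$ up to signs \citep[Theorem 2.1]{INOO}. For large $n$ it is defined for almost all $X$, since the discriminant of its eigenvalues is a nonzero rational function of $X$.

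Put $y_i=\Gamma_0(x_i-\bar x)$ and $H_{kl}=n^{-1}\sum_i\psi_k(y_{ik})y_{il}$. Define a skew-symmetric matrix $K$ and the target by
\[
K_{kl}=\frac{(\I_k+1)H_{lk}-(\I_l+1)H_{kl}}{2(\I_k\I_l-1)}\quad(k\ne l),\qquad\tilde\Gamma=e^K\Gamma_0 .
\]
The estimate $\tilde\Gamma$ is white, and it is equivariant because the scores are odd. Choose the signs so that $\Gamma_0\to_PI_p$. A first-order expansion and the whiteness of $\Gamma_0$ give
\[
\sqrt nH_{kl}=\hat\Delta_{kl}+(\I_k-1)\sqrt n\,(\Gamma_0)_{kl}+o_P(1),\qquad k\ne l .
\]
Substituting, we obtain $\sqrt n(\tilde\gamma_{kl}+\tilde\gamma_{lk})=-\hat B_{kl}+o_P(1)$ and
\[
\sqrt n(\tilde\gamma_{kl}-\tilde\gamma_{lk})=\frac{(\I_k+1)\hat\Delta_{lk}-(\I_l+1)\hat\Delta_{kl}+(\I_k-\I_l)\hat B_{kl}}{\I_k\I_l-1}+o_P(1).
\]
The limiting variances are $1$ and $(\I_k+\I_l+2)/(\I_k\I_l-1)$. Half their sum is the $(k,l)$ term of $\Lw$. So $\tilde\Gamma$ has the limiting behavior claimed in the theorem.

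Let $Q_n$ be the index constructed for $\tilde\Gamma$ in the preceding proof, and put $Q_n^*=\hat\kappa^2+(c_n/n)Q_n$. The densities are bounded because their Fisher information is finite, so $V(Z)$ is nonexceptional with probability tending to one. Identify $V(Z)$ isometrically with $\R^p$ through $a\mapsto Z_c\hat S^{-1/2}a/\sqrt n$. On the unit sphere $\hat\kappa^2$ becomes a polynomial $\hat g$ whose coefficients are within $O_P(n^{-1/2})$ of those of $g(a)=(\sum_j\kappa_ja_j^4)^2$. Up to signs, the lines of a run are the columns of an orthogonal matrix $U=I_p+O_P(n^{-1/2})$, uniformly over runs.

Let $k<p$, and let $a$ be a unit vector in the span of $e_k,\dots,e_p$ with $a_k\ge0$. Since $|\sum_j\kappa_ja_j^4|\le|\kappa_k|a_k^2+|\kappa_{k+1}|(1-a_k^2)$, we have $g(a)\le g(e_k)-c\|a-e_k\|^2$ for some $c>0$. The function $\hat g(U\,\cdot)-g$ has Lipschitz constant $O_P(n^{-1/2})$ on the unit ball. Therefore
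\[
\hat g(Ua)-\hat g(Ue_k)\le O_P(n^{-1/2})\|a-e_k\|-c\|a-e_k\|^2\le O_P(1/n),
\]
uniformly over $a$ and over runs.

Thus, at every reachable $W_s$, each line of $W_s$ in $E_s$ maximizes $\hat\kappa^2$ on $W_s$ up to $O_P(1/n)$. With probability tending to one this deficit is smaller than $2^{1-p}c_n/n$. By (\ref{gap}), every maximizer of $Q_n^*$ on $W_s$ then lies in $O_s$. Deflation with $Q_n^*$ is therefore a run, and the estimate equals $\tilde\Gamma+O_P(1/n)$ up to signs. \qed

\begin{thebibliography}{99}\small

\bibitem[Anderson(1955)]{Anderson} Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

\bibitem[Cardoso(1989)]{Cardoso89} Cardoso, J.-F. (1989). Source separation using higher order moments. \emph{Proc. ICASSP}, 2109--2112.

\bibitem[Cardoso(1994)]{Cardoso94} Cardoso, J.-F. (1994). On the performance of orthogonal source separation algorithms. \emph{Proc. EUSIPCO}, 776--779.

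\bibitem[Chang et~al.(2023)]{CMT} Chang, A., McDonald, A. and Taylor, K. (2023). Prescribed projections and efficient coverings by curves in the plane. arXiv:2310.08776.

\bibitem[Chen and Bickel(2006)]{CB} Chen, A. and Bickel, P. J. (2006). Efficient independent component analysis. \emph{Ann. Statist.} 34, 2825--2855.

\bibitem[Davies(1952)]{Davies} Davies, R. O. (1952). On accessibility of plane sets and differentiation of functions of two real variables. \emph{Proc. Cambridge Philos. Soc.} 48, 215--232.

\bibitem[Falconer(1986)]{Falconer} Falconer, K. J. (1986). Sets with prescribed projections and Nikodym sets. \emph{Proc. London Math. Soc.} 53, 48--64.

\bibitem[H\'ajek(1970)]{Hajek} H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14, 323--330.

\bibitem[Huber(1985)]{Huber} Huber, P. J. (1985). Projection pursuit. \emph{Ann. Statist.} 13, 435--475.

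\bibitem[Hyv\"arinen(1997)]{Hyv} Hyv\"arinen, A. (1997). One-unit contrast functions for independent component analysis: a statistical analysis. \emph{Neural Networks for Signal Processing VII}, 388--397.

\bibitem[Hyv\"arinen and Oja(1997)]{HO} Hyv\"arinen, A. and Oja, E. (1997). A fast fixed-point algorithm for independent component analysis. \emph{Neural Comput.} 9, 1483--1492.

\bibitem[Ilmonen et~al.(2012)]{INOO} Ilmonen, P., Nordhausen, K., Oja, H. and Ollila, E. (2012). On asymptotics of ICA estimators and their performance indices. arXiv:1212.3953.

\bibitem[Jha et~al.(2026)]{JBB} Jha, A., Besserve, M. and Buchholz, S. (2026). Linear independent component analysis via optimal transport. arXiv:2607.14081.

\bibitem[Kautsk\'y et~al.(2019)]{KKTZ} Kautsk\'y, V., Koldovsk\'y, Z., Tichavsk\'y, P. and Zarzoso, V. (2019). Cram\'er--Rao bounds for complex-valued independent component extraction: determined and piecewise determined mixing models. arXiv:1907.08790.

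\bibitem[Laplante et~al.(2026)]{LAH} Laplante, F., Ambroise, C. and Humbert, P. (2026). Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832.

\bibitem[Miettinen et~al.(2014)]{Adaptive} Miettinen, J., Nordhausen, K., Oja, H. and Taskinen, S. (2014). Deflation-based FastICA with adaptive choices of nonlinearities. \emph{IEEE Trans. Signal Process.} 62, 5716--5724.

\bibitem[Miettinen et~al.(2017)]{Squared} Miettinen, J., Nordhausen, K., Oja, H., Taskinen, S. and Virta, J. (2017). The squared symmetric FastICA estimator. \emph{Signal Process.} 131, 402--411.

\bibitem[Nordhausen et~al.(2011)]{Reloaded} Nordhausen, K., Ilmonen, P., Mandal, A., Oja, H. and Ollila, E. (2011). Deflation-based FastICA reloaded. \emph{Proc. EUSIPCO}, 1854--1858.

\bibitem[Ollila(2010)]{Ollila} Ollila, E. (2010). The deflation-based FastICA estimator: statistical analysis revisited. \emph{IEEE Trans. Signal Process.} 58, 1527--1541.

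\bibitem[Ollila et~al.(2008)]{OKK} Ollila, E., Kim, H.-J. and Koivunen, V. (2008). Compact Cram\'er--Rao bound expression for independent component analysis. \emph{IEEE Trans. Signal Process.} 56, 1421--1428.

\bibitem[Tichavsk\'y et~al.(2006)]{TKO} Tichavsk\'y, P., Koldovsk\'y, Z. and Oja, E. (2006). Performance analysis of the FastICA algorithm and Cram\'er--Rao bounds for linear independent component analysis. \emph{IEEE Trans. Signal Process.} 54, 1189--1203.

\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Virta et~al.(2016)]{VNO} Virta, J., Nordhausen, K. and Oja, H. (2016). Projection pursuit for non-Gaussian independent components. arXiv:1612.05445.

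\end{thebibliography}
\end{document}
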